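# Inference under Annotator Reuse: A Short Proof by Edge Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main result of Jiang (2026): the Gaussian limit, variance formula and feasible inference for a prediction-assisted estimator of a weighted corpus mean when annotators are reused. The hypotheses are those of the original. Annotators are independent and identically distributed, documents are Poisson sampled, and spending is balanced. Responses, weights, predictions, depths and workloads are bounded, and certain corpus averages converge. The variance formula concerns uniform capacity-filled allocation, and feasible inference needs two labels per sampled document and a positive limiting variance. Our key step is one identity. When two randomly chosen assignments are exchanged, the mean square of the centered overlap statistic is multiplied by $1-8/B$, up to a bounded error, where $B$ is the number of labels. The exchange preserves the uniform law, so that mean square is $O(B)$. This replaces the subgraph estimates and covariance bounds of the original proof.

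# 1 Introduction

Many quantities that economists extract from text, such as tone or toxicity, are matters of opinion. Jiang (2026) defines them as mean responses in a population of annotators. A weighted average of these means is estimated by correcting machine predictions with a sample of human labels, as in model-assisted survey sampling (Särndal et al., 1992) and prediction-powered inference (Angelopoulos et al., 2023). Each annotator reads several documents, so the labels are dependent. The main result of that paper is that Gaussian inference remains valid. It is stated in three parts: a central limit theorem under a variance-stabilization condition, a verification of that condition for uniform allocation, and the consistency of a variance estimator. We reprove all three, keeping their numbering as Theorems 1–3.

The difficulty lies in the second part. The conditional variance contains an overlap statistic, which is a weighted count of the document pairs that share an annotator. Jiang computes its mean from the subgraph-probability theorem of McKay (2010). To bound its variance, Jiang applies that theorem again and compares the joint law of two annotators' assignments with a product law in total variation. A Hoeffding decomposition then handles document sampling, and the Gale–Ryser criterion shows that an allocation exists. This is the only earlier proof of which we are aware.

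We compute neither the mean of the overlap statistic nor any subgraph probability. Let $\Delta$ be the statistic minus an explicit centering, and let $\Delta'$ be its value after two random assignments are exchanged. A direct calculation gives
$$\mathbb E[\Delta'^2\mid\text{allocation}]=(1-8/B)\,\Delta^2+O(1).$$
Under uniform allocation $\Delta'$ and $\Delta$ have the same law, so $\mathbb E\Delta^2=O(B)$. This controls bias and fluctuation together. Moreover, the centering is a multiple of the squared norm of a sum of independent vectors, so document sampling requires only Chebyshev's inequality.

The other two parts also become shorter. The whole estimation error is a single martingale, which removes the need to prove two limit theorems and combine them. One count of dependent terms handles both variance estimators, in place of two Efron–Stein arguments. We use no lemma of Jiang (2026) and no result on random graphs. The deepest outside fact we need is Lévy's continuity theorem.

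The techniques themselves are established. Switchings go back to McKay (1981). Bounding a second moment through a small measure-preserving move is the exchangeable-pairs method of Stein (1986), and our calculation is modeled on the treatment of permutation statistics in Chatterjee (2007, Proposition 1.1 and Theorem 1.5). Johnson (2015) and Cook (2017) combine the two ideas for regular graphs and digraphs. The closest graph result we know is Zhu (2020, Theorem 7.2), which uses size-biased couplings to bound weighted overlap counts when degrees are constant on each side. Ohlsson (1989) applies martingale limit theory to two-stage samples, and Jiang motivates the stabilization condition by analogy with that theory. Our contribution is the switching identity for this design and the proof built on it.

Sections 2 and 3 give the model and the design. Section 4 states the theorems, proves the switching identity, and records a consequence for finite runs of the switching algorithm. Section 5 concludes. The remaining proofs are in the appendix.

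# 2 Model

The corpus consists of $J$ fixed documents. Document $j$ has a nonrandom target weight $a_j$ and a nonrandom prediction $g_j$. Annotator $i$ would give it the response $Y_{ij}$. All these objects may depend on $J$.

**(M) Responses.** The vectors $Y_i=(Y_{ij})_{j\le J}$, $i\ge1$, are i.i.d., and their entries are bounded uniformly in $J$.

**(R1) Bounded inputs.** The $a_j$ and $g_j$ are bounded uniformly in $j$ and $J$.

Write
$$\mu_j=\mathbb EY_{1j},\qquad r_j=\mu_j-g_j,\qquad \tau_{jk}=\operatorname{Cov}(Y_{1j},Y_{1k}),\qquad \nu_j=\tau_{jj}.$$
The target is $\Phi_J=J^{-1}\sum_j a_j\mu_j$.

Jiang's bounded-response model (M1)–(M3) implies (M). In that model, an annotator's responses to distinct documents are independent given the annotator's type. For $j\ne k$, our $\tau_{jk}$ therefore equals the covariance of conditional means used there.

# 3 Annotation design

## 3.1 Document sampling

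Document $j$ has an inclusion probability $\pi_j\in(0,1]$ and a depth $m_j\in\{1,\dots,\bar m\}$, where $\bar m$ is fixed.

**(D1) Poisson sampling.** The indicators $I_j\sim\text{Bernoulli}(\pi_j)$ are independent.

The sample is $\mathcal S=\{j:I_j=1\}$. It requires $B=\sum_jI_jm_j$ labels, and $\bar B=\mathbb EB$.

**(R2) Balanced spending.** For a fixed $c_\lambda>0$ and all $j$, $\lambda_j:=J\pi_jm_j/\bar B\ge c_\lambda$.

## 3.2 Annotator allocation

An allocation $A$ is a set of edges $(i,j)$, each meaning that annotator $i$ reads document $j$. Let $M_j$ be the set of annotators of document $j$, and let $\mathcal J_i$ be the set of documents of annotator $i$. We always require $|M_j|=I_jm_j$ and $|\mathcal J_i|\le K$, with $K$ fixed. Active annotators are numbered consecutively from 1, so there are none beyond $J\bar m$.

For $B>0$, write $B=K(n-1)+\rho$ with $1\le\rho\le K$. Let $\mathfrak A$ be the set of allocations in which annotators $1,\dots,n-1$ read $K$ documents each and annotator $n$ reads $\rho$.

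**(D2) Uniform allocation.** Given $\mathcal S$, the allocation is uniform on $\mathfrak A$ whenever $B>0$ and $\mathfrak A\neq\varnothing$. Otherwise it is arbitrary.

**(D3) Exogeneity.** The sigma-field $\mathcal G=\sigma(\mathcal S,A)$ is independent of $(Y_i)_{i\ge1}$.

The *maintained assumptions* are (M), (R1), (R2), (D1), (D3), the bounds $\bar m$ and $K$, and $\bar B\to\infty$ as $J\to\infty$. Assumption (D2) is imposed only where stated. Unless noted otherwise, constants in $O(\cdot)$ depend only on the fixed bounds.

# 4 Estimation and inference

## 4.1 The estimator and its error

With $\bar Y_j=m_j^{-1}\sum_{i\in M_j}Y_{ij}$, the estimator is
$$\widehat\Phi_J=\frac1J\sum_{j=1}^J a_jg_j+\frac1J\sum_{j\in\mathcal S}\frac{a_j}{\pi_j}(\bar Y_j-g_j).$$
Put $w_j=a_j/\lambda_j$. These weights are bounded by (R1) and (R2), and $a_j/(J\pi_j)=m_jw_j/\bar B$. Substituting $\bar Y_j-g_j=r_j+(\bar Y_j-\mu_j)$ gives
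$$\sqrt{\bar B}\,(\widehat\Phi_J-\Phi_J)=\sum_{j=1}^J\underbrace{\frac{(I_j-\pi_j)m_jw_jr_j}{\sqrt{\bar B}}}_{\xi_j}+\sum_{i=1}^{J\bar m}\underbrace{\sum_{j\in\mathcal J_i}\frac{w_j(Y_{ij}-\mu_j)}{\sqrt{\bar B}}}_{\xi_{J+i}}.\tag{4.1}$$
The variance of the first sum, and the variance of the second given $\mathcal G$, are
$$v_{r,J}=\frac1{\bar B}\sum_j\pi_j(1-\pi_j)m_j^2w_j^2r_j^2,\qquad v_{\varepsilon,J}=\frac1{\bar B}\sum_i\sum_{j,k\in\mathcal J_i}w_jw_k\tau_{jk}.\tag{4.2}$$
These are the quantities in equations (4.4) and (4.7) of Jiang (2026), rewritten in terms of $w_j$.

## 4.2 Asymptotic normality

The first theorem allows any allocation rule under which both variances settle down.

**(R3)** $v_{r,J}\to v_r$, a finite constant.

**(R4)** $v_{\varepsilon,J}\xrightarrow{p}v_\varepsilon$, a finite constant.

**Theorem 1** (Gaussian limit)**.** *Under the maintained assumptions, (R3) and (R4),*
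$$\sqrt{\bar B}\,(\widehat\Phi_J-\Phi_J)\Rightarrow\mathcal N(0,v_r+v_\varepsilon).$$
*The factor $\sqrt{\bar B}$ may be replaced by $\sqrt B$.*

The terms of (4.1), in the order written, are small martingale differences whose conditional variances add up to $v_{r,J}+v_{\varepsilon,J}$. Appendix B.1 gives the proof, which also covers a zero limiting variance.

## 4.3 Variance stabilization by switching

The matrix $(w_jw_k\tau_{jk})$ is a covariance matrix. Hence there are nonrandom vectors $x_1,\dots,x_J\in\mathbb R^J$ with
$$\langle x_j,x_k\rangle=w_jw_k\tau_{jk},$$
and their norms are bounded. For $B>0$, define
$$s=\sum_jI_jm_jx_j,\qquad Q(A)=\sum_i\sum_{\substack{j,k\in\mathcal J_i\\ j\ne k}}\langle x_j,x_k\rangle,\qquad \Delta(A)=Q(A)-(K-1)\frac{\|s\|^2}{B}.$$
Here $Q$ is the overlap statistic, and $s$ does not depend on the allocation. Both $\|s\|$ and $|\Delta|$ are $O(B)$. Separating the terms with $j=k$ in (4.2) gives
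$$v_{\varepsilon,J}=\frac1{\bar B}\sum_jI_jm_j\|x_j\|^2+(K-1)\frac{\bar B}{B}\Big\|\frac{s}{\bar B}\Big\|^2+\frac{\Delta(A)}{\bar B}.\tag{4.3}$$
Only the last term involves the allocation, and we now show that it is small.

A *random switch* of $A\in\mathfrak A$ picks edges $e=(i,j)$ and $f=(i',k)$ of $A$ independently and uniformly. If neither $(i,k)$ nor $(i',j)$ is in $A$, these two edges replace $e$ and $f$. Otherwise the switch is *blocked* and nothing changes. In both cases the result $A'$ lies in $\mathfrak A$.

**Lemma 1** (Switching identity)**.** *Fix a sample with $B>0$ and $\mathfrak A\ne\varnothing$. For every $A\in\mathfrak A$,*
$$\mathbb E[\Delta(A')^2\mid A]=\Big(1-\frac8B\Big)\Delta(A)^2+O(1).\tag{4.4}$$
*If $A$ is uniform on $\mathfrak A$, then $\mathbb E\,\Delta(A)^2=O(B)$.*

*Proof.* For an edge $e=(i,j)$, put $x_e=x_j$ and $z_e=\sum_{l\in\mathcal J_i\setminus\{j\}}x_l$. Then
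$$\sum_e\langle x_e,z_e\rangle=Q(A),\qquad\sum_ex_e=s,\qquad\sum_ez_e=(K-1)s+O(1).$$
The last equality holds in norm, because each $x_e$ enters exactly $K-1$ of the $z$'s unless $e$ is one of the at most $K$ edges of annotator $n$. The bounded quantities $h(e,f)=\langle x_e-x_f,z_e\rangle$ therefore satisfy
$$\sum_{e,f}h(e,f)=B\,Q(A)-\Big\langle s,\sum_ez_e\Big\rangle=B\,\Delta(A)+O(B).\tag{4.5}$$

Let $D=\Delta(A')-\Delta(A)$. In an unblocked switch, $i\ne i'$. The term $2\langle x_e,z_e\rangle$ in annotator $i$'s share of $Q$ becomes $2\langle x_f,z_e\rangle$, and symmetrically for $i'$. Thus
$$D=-2h(e,f)-2h(f,e)=O(1).$$
Given $e=(i,j)$, an edge $f$ blocks the switch only if its document is in $\mathcal J_i$ or its annotator is in $M_j$. There are at most $2K\bar m$ such edges, so blocking has probability $O(1/B)$. By (4.5),
$$\mathbb E[D\mid A]=-\frac4{B^2}\sum_{e,f}h(e,f)+O(1/B)=-\frac4B\Delta(A)+O(1/B).$$
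Expanding $(\Delta(A)+D)^2$ and using $\Delta(A)=O(B)$ proves (4.4).

If one switch leads from an allocation to a different one, then one switch leads back, and each move has probability $2/B^2$. The transition matrix is thus symmetric, so $A'$ is uniform when $A$ is. Taking expectations in (4.4) then leaves $(8/B)\,\mathbb E\,\Delta(A)^2=O(1)$. □

The other two terms of (4.3) are functions of sums of independent variables. Their limits exist under Jiang's corpus conditions, namely that for finite constants $v_{\rm diag}$ and $\tau$,
$$\frac1J\sum_j\frac{a_j^2\nu_j}{\lambda_j}\to v_{\rm diag},\qquad\frac1{J^2}\sum_{j\ne k}a_ja_k\tau_{jk}\to\tau.\tag{4.6}$$

**Theorem 2** (Variance stabilization)**.** *Under the maintained assumptions, (D2) and (4.6),*
$$v_{\varepsilon,J}\xrightarrow{p}v_{\rm diag}+(K-1)\tau.$$

The proof is in Appendix B.2. Theorems 1 and 2 together give the following.

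**Corollary 1.** *Under the maintained assumptions, (D2), (R3) and (4.6),*
$$\sqrt{\bar B}\,(\widehat\Phi_J-\Phi_J)\Rightarrow\mathcal N\big(0,\;v_r+v_{\rm diag}+(K-1)\tau\big).$$

## 4.4 Variance estimation and feasible inference

Suppose that all $m_j\ge2$. We use Jiang's estimators, which adapt the leave-out construction of Kline et al. (2020). For $j\in\mathcal S$, let $\widehat\sigma_j^2$ be the sample variance of the labels of document $j$, with divisor $m_j-1$. Let $\bar Y_{j,-i}$ be the mean of those labels with annotator $i$ omitted, and set
$$\widehat r_j^2=(\bar Y_j-g_j)^2-\widehat\sigma_j^2/m_j.$$
For $j\ne k$ with $N_{jk}:=|M_j\cap M_k|\ge1$, set
$$\widehat\Gamma_{jk}=\kappa_{jk}\sum_{i\in M_j\cap M_k}(Y_{ij}-\bar Y_{j,-i})(Y_{ik}-\bar Y_{k,-i}),\qquad \frac1{\kappa_{jk}}=1+\frac{N_{jk}-1}{(m_j-1)(m_k-1)}.$$
When $N_{jk}=0$, set $\widehat\Gamma_{jk}=0$. The estimators are
$$\widehat v_{r,J}=\frac1{\bar B}\sum_{j\in\mathcal S}(1-\pi_j)m_j^2w_j^2\widehat r_j^2,\qquad \widehat v_{\varepsilon,J}=\frac1{\bar B}\Big[\sum_{j\in\mathcal S}m_jw_j^2\widehat\sigma_j^2+\sum_{j\ne k}w_jw_k\widehat\Gamma_{jk}\Big].$$
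Let $\widehat v_J=\widehat v_{r,J}+\widehat v_{\varepsilon,J}$ and $\widehat v_J^+=\max\{\widehat v_J,\eta_J\}$, where the positive constants $\eta_J$ tend to zero.

**Theorem 3** (Feasible inference)**.** *Under the maintained assumptions, with all $m_j\ge2$,*
$$\widehat v_{r,J}-v_{r,J}\xrightarrow{p}0,\qquad\widehat v_{\varepsilon,J}-v_{\varepsilon,J}\xrightarrow{p}0.$$
*Suppose also that (R3) and (R4) hold, as they do in Corollary 1. Then $\widehat v_J\xrightarrow{p}v_r+v_\varepsilon$. If this limit is positive, then*
$$\frac{\sqrt{\bar B}\,(\widehat\Phi_J-\Phi_J)}{\sqrt{\widehat v_J^+}}\Rightarrow\mathcal N(0,1),$$
*and $\sqrt{\bar B}$ may be replaced by $\sqrt B$.*

The proof is in Appendix C.

## 4.5 Finitely many switches

Identity (4.4) holds at every allocation in $\mathfrak A$. It therefore also applies when switches are used to generate the allocation.

**Proposition 1.** *Theorem 2 and Corollary 1 remain true if the uniform draw in (D2) is replaced by $T_J$ successive random switches, started from any element of $\mathfrak A$, where $T_J$ is nonrandom and $T_J/\bar B\to\infty$.*

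The proof is in Appendix D. Jiang (2026, Proposition 6) runs a switch chain until it mixes in total variation. That is a stronger property than the one proved here, but the three theorems do not need it. For sharp mixing results, see Tikhomirov and Youssef (2020) on regular bipartite graphs and Robertson (2026) on graphs without a bipartite constraint. Ray et al. (2012) recommend a number of switches proportional to the number of edges, on the basis of a model of individual edges.

# 5 Conclusion

Under uniform allocation, annotator reuse adds $(K-1)\tau$ to the asymptotic variance because a random switch pulls the overlap statistic toward $(K-1)\|s\|^2/B$. Given that fact, the main result of Jiang (2026) follows from a martingale argument and second-moment bounds. We have not revisited that paper's results on optimal budgets, pairwise measurements or stratified designs.

## Declaration of AI use

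This paper, including its proofs, was written by Claude, an AI system.

# Appendix

## A Sampling and budget control

Let $u_1,\dots,u_J$ be nonrandom scalars or Euclidean vectors with uniformly bounded norms. The $I_j$ are independent and $\sum_j\pi_j\le\bar B$, so
$$\mathbb E\Big\|\frac1{\bar B}\sum_j(I_j-\pi_j)u_j\Big\|^2=\frac1{\bar B^2}\sum_j\pi_j(1-\pi_j)\|u_j\|^2=O(1/\bar B).\tag{A.1}$$
The bound does not depend on the dimension. Taking $u_j=m_j$ gives $B/\bar B\xrightarrow{p}1$. By Slutsky's theorem, this justifies every replacement of $\sqrt{\bar B}$ by $\sqrt B$.

## B Proofs for asymptotic normality

### B.1 The Gaussian limit

The next lemma is the easiest case of the martingale central limit theorem (Brown, 1971; Hall and Heyde, 1980, Chapter 3). We include its classical proof.

**Lemma 2.** *For each $J$, let $\xi_1,\dots,\xi_N$ be martingale differences for a filtration $(\mathcal F_\ell)$, with $|\xi_\ell|\le\delta$ for a nonrandom $\delta=\delta_J\to0$. Put $\sigma_\ell^2=\mathbb E[\xi_\ell^2\mid\mathcal F_{\ell-1}]$ and $V_\ell=\sigma_1^2+\dots+\sigma_\ell^2$. If $V_N\xrightarrow{p}v$ for a finite constant $v$, then $\sum_\ell\xi_\ell\Rightarrow\mathcal N(0,v)$.*

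*Proof.* Replace $\xi_\ell$ by $\xi_\ell\mathbf 1\{V_\ell\le v+1\}$. This keeps the martingale property, since $V_\ell$ is $\mathcal F_{\ell-1}$-measurable, and it changes nothing with probability tending to one. So we may assume $V_N\le v+1$.

Fix $t$, and let constants depend on $t$ and $v$. The variables
$$Z_\ell=\exp\{\mathrm it(\xi_1+\dots+\xi_\ell)+t^2V_\ell/2\},\qquad Z_0=1,$$
are bounded. Since $\mathbb E[|\xi_\ell|^3\mid\mathcal F_{\ell-1}]\le\delta\sigma_\ell^2$ and $\sigma_\ell^2\le\delta^2$, Taylor's formula gives
$$\mathbb E[Z_\ell\mid\mathcal F_{\ell-1}]=Z_{\ell-1}e^{t^2\sigma_\ell^2/2}\big\{1-t^2\sigma_\ell^2/2+O(\delta\sigma_\ell^2)\big\}=Z_{\ell-1}+O(\delta\sigma_\ell^2).$$
Taking expectations and summing over $\ell$ yields $\mathbb EZ_N=1+O(\delta)$. By bounded convergence, $V_N$ may be replaced by $v$ in $\mathbb EZ_N$ at a cost of $o(1)$. Hence $\mathbb E\exp(\mathrm it\sum_\ell\xi_\ell)\to e^{-t^2v/2}$, and Lévy's continuity theorem finishes the proof. □

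*Proof of Theorem 1.* Take the terms $\xi_\ell$ of (4.1), each of which is $O(\bar B^{-1/2})$. Define
$$\mathcal F_j=\sigma(I_1,\dots,I_j)\quad(0\le j<J),\qquad\mathcal F_{J+i}=\sigma(\mathcal G,Y_1,\dots,Y_i)\quad(0\le i\le J\bar m).$$
Thus the allocation is revealed together with the last sampling indicator.

By (D1), the first $J$ terms are martingale differences, and their conditional variances sum to $v_{r,J}$. Given $\mathcal F_{J+i-1}$, the set $\mathcal J_i$ is known, and $Y_i$ has its unconditional law by (M) and (D3). So the remaining terms are also martingale differences, and their conditional variances sum to $v_{\varepsilon,J}$. By (R3) and (R4), Lemma 2 applies with $v=v_r+v_\varepsilon$. □

### B.2 Variance stabilization

*Proof of Theorem 2.* We first check that $\mathfrak A\ne\varnothing$ when $B>K\bar m$, in which case $n-1\ge\bar m$. List the $B$ requested labels so that those for the same document are consecutive. Deal them out in $K$ rounds, the first $\rho$ rounds to annotators $1,\dots,n$ and the rest to annotators $1,\dots,n-1$. The workloads are then as prescribed. Requests dealt to the same annotator are at least $n-1\ge\bar m$ places apart in the list, so they concern different documents.

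The event $\{B>K\bar m\}$ is determined by the sample and has probability tending to one. Applying Lemma 1 conditionally on the sample gives
$$\mathbb E\big[\Delta(A)^2\,\mathbf 1\{B>K\bar m\}\big]=O(\mathbb EB)=O(\bar B).$$
Hence the last term of (4.3) tends to zero in probability.

For the other terms, recall that $\pi_jm_j/\bar B=\lambda_j/J$. By (A.1) with $u_j=m_j\|x_j\|^2$,
$$\frac1{\bar B}\sum_jI_jm_j\|x_j\|^2=\frac1J\sum_j\frac{a_j^2\nu_j}{\lambda_j}+o_p(1)\xrightarrow{p}v_{\rm diag}.$$
By (A.1) with $u_j=m_jx_j$, the distance from $s/\bar B$ to $J^{-1}\sum_j\lambda_jx_j$ is $o_p(1)$. Also,
$$\Big\|\frac1J\sum_j\lambda_jx_j\Big\|^2=\frac1{J^2}\sum_{j,k}a_ja_k\tau_{jk}\to\tau,$$
because the terms with $j=k$ contribute $O(1/J)$. Thus $\|s/\bar B\|^2\xrightarrow{p}\tau$. Substituting these limits and $\bar B/B\xrightarrow{p}1$ into (4.3) proves the theorem. □

## C Variance estimation

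*Proof of Theorem 3.* Condition on $\mathcal G$, so that the allocation is fixed and the $Y_i$ are i.i.d.

*Conditional means.* This calculation is the same as Jiang's. The labels of a sampled document are i.i.d., so $\widehat\sigma_j^2$ has mean $\nu_j$ and $\widehat r_j^2$ has mean $(r_j^2+\nu_j/m_j)-\nu_j/m_j=r_j^2$.

In each product in $\widehat\Gamma_{jk}$, both factors have mean zero, and only labels from a common annotator covary. Annotator $i$ contributes $\tau_{jk}$ to the mean of the product. Each of the other $N_{jk}-1$ shared annotators contributes $\tau_{jk}/\{(m_j-1)(m_k-1)\}$. The product thus has mean $\tau_{jk}/\kappa_{jk}$, and $\widehat\Gamma_{jk}$ has mean $N_{jk}\tau_{jk}$. Consequently,
$$\mathbb E[\widehat v_{\varepsilon,J}\mid\mathcal G]=v_{\varepsilon,J},\qquad\mathbb E[\widehat v_{r,J}\mid\mathcal G]=\frac1{\bar B}\sum_jI_j(1-\pi_j)m_j^2w_j^2r_j^2.$$
By (A.1), the second expression equals $v_{r,J}+o_p(1)$.

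*Conditional variances.* Call an ordered pair $(j,k)$ *linked* if $M_j\cap M_k\ne\varnothing$, allowing $j=k$. There are at most $\sum_i|\mathcal J_i|^2\le KB$ linked pairs, and each document belongs to at most $2K\bar m$ of them.

Each of the two estimators has the form $\bar B^{-1}\sum H_{jk}$, summed over linked pairs, where $H_{jk}$ is bounded and depends only on the annotators in $M_j\cup M_k$. Those annotators read at most $2K\bar m$ documents. A term $H_{j'k'}$ is independent of $H_{jk}$ unless $j'$ or $k'$ is one of these documents. Each term is therefore correlated with at most $(2K\bar m)^2$ terms, and both conditional variances are $O(B/\bar B^2)$.

Averaging over $\mathcal G$, each estimator differs from its conditional mean by $O(1/\bar B)$ in mean square. This proves the two consistency claims. The remaining claims follow from (R3), (R4), Theorem 1 and Slutsky's theorem. □

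## D Finitely many switches

*Proof of Proposition 1.* Condition on a sample with $\max\{8,K\bar m\}<B\le2\bar B$. Such samples have probability tending to one. Iterating (4.4) from a starting value $\Delta^2=O(B^2)$ shows that the final allocation satisfies
$$\mathbb E[\Delta(A)^2\mid\mathcal S]\le\Big(1-\frac8B\Big)^{T_J}O(B^2)+O(1)\sum_{t\ge0}\Big(1-\frac8B\Big)^t=O\big(\bar B^2e^{-4T_J/\bar B}+\bar B\big).$$
Since $T_J/\bar B\to\infty$, it follows that $\Delta(A)/\bar B\xrightarrow{p}0$. This is the only conclusion for which the proof of Theorem 2 used uniformity. □
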